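# On the Maximal Complexity of Cascades of Scalar Equations with Applications to Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic showed that when a planar system drives a cascade of $m\ge1$ scalar differential equations, the omega limit set of every bounded solution contains a periodic orbit. We determine how much disorder such a system can still have. For $C^1$ right-hand sides, the number of solutions in a fixed bounded set that can be distinguished with fixed accuracy on $[0,T]$ is at most $\exp\big(KT^{m/(m+1)}(\ln T)^{1/(m+1)}\big)$. Examples of any finite smoothness attain this bound up to the value of $K$, and $C^\infty$ examples attain it up to an arbitrarily slowly growing factor in the exponent. Each example realizes every binary sequence. For scalar drivers, for drivers with an attracting limit cycle and for time-periodic cascades, we find the optimal power of $T$ in the class $C^1$.

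## 1. Introduction

Low dimension forces order on a dynamical system. A bounded solution of a scalar time-periodic equation converges to a periodic solution (Massera [12]; see also Theorem 1 in [10]), and planar flows obey the Poincaré–Bendixson theorem. Karafyllis and Krstic [10] carried these facts to arbitrary dimension. They proved that if a system on the line or in the plane drives a cascade of scalar equations, then the omega limit set of each bounded solution contains a periodic orbit, possibly an equilibrium (Theorem 3 and Corollaries 1, 2 in [10]). They also pointed out that the limit set can be larger than this orbit.

That conclusion is the same for cascades of all lengths, and it does not say how much of the low-dimensional order survives. We measure this by counting the solutions that can be told apart on a long time interval $[0,T]$. There are three results.

1) Theorem 1 shows that, under the hypotheses of Corollary 2 in [10], the count grows at most like a stretched exponential whose exponent depends only on the dimension.
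2) Theorem 2 shows that for planar drivers this growth in $T$ cannot be improved, not even in its logarithmic factor. Its examples have a polynomial driver and realize every sequence of coin tosses.
3) Theorem 3 shows that in the class $C^1$ the power of $T$ stays optimal when the driver is globally asymptotically stable, has an attracting limit cycle, or is replaced by periodic time dependence. In the first two cases, every omega limit set of the example consists entirely of periodic orbits.

The earlier general bound known to us for these systems is that their topological entropy is zero. Related work is discussed after Theorem 2.

Section 2 states the upper bound and the matching examples. Section 3 treats stable and periodic drivers, and Section 4 draws two consequences. The proofs occupy Section 5, and Section 6 lists what remains open.

**Notation.** The following conventions are used.

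* $|\cdot|$ is the maximum norm. Distances between functions on an interval are measured in the supremum norm.
* $C$ and $c$ are positive constants that may change from line to line. They never depend on the horizon $T$, on the accuracy, or on the stage of a construction.
* For a finite or infinite binary word $\omega$ we set $\langle\omega\rangle=\sum_{d\ge1}\omega_d10^{-d}\in[0,1/9]$.
* $\zeta:\mathbb R\to[0,1]$ is a fixed smooth function, supported in $[-1/4,1/4]$ and equal to $1$ on $[-1/8,1/8]$.
* $\chi:\mathbb R\to\mathbb R$ is a fixed smooth function, supported in $[-2,2]$, with $\chi(z)=z$ on $[-1,1]$ and $\chi\ge0$ on $[0,2]$.

## 2. Main Results

The systems of Corollary 2 in [10] have the form

$$\dot x=f(x),\qquad \dot y_k=g_k(x,y_1,\dots,y_k),\quad k=1,\dots,m, \tag{2.1}$$

where $x\in\mathbb R^n$, $n\in\{1,2\}$ and $y_k\in\mathbb R$. We call the $x$-subsystem the *driver*. We also consider the cascade

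$$\dot y_k=g_k(t,y_1,\dots,y_k),\quad k=1,\dots,m, \tag{2.2}$$

whose right-hand side is periodic in $t$. The *depth* is $q=n+m-1$ for (2.1) and $q=m$ for (2.2).

Let $N(T,\varepsilon,R)$ be the largest number of solutions on $[0,T]$ that are bounded by $R$ and have pairwise distances greater than $\varepsilon$. Thus $\log_2N$ measures how many bits are needed to record a solution with accuracy of order $\varepsilon$.

**Theorem 1:** *Consider system (2.1) or (2.2), with $C^1$ right-hand side and depth $q\ge2$. For every $R>0$ there exists $K>0$ such that*

$$\ln N(T,\varepsilon,R)\le K\,T^{1-1/q}\big(\ln(T/\varepsilon)\big)^{1/q} \tag{2.3}$$

*for all $T\ge3$ and $\varepsilon\in[e^{-T},1]$.*

The structure matters here. If a second planar block is allowed, the system can be a forced Duffing oscillator with a horseshoe [7], and then $\ln N$ grows linearly in $T$.

We say that a system *tosses a coin at the times* $0<t_1<t_2<\cdots$ if for every binary sequence $\sigma$ it has a solution on $[0,+\infty)$, bounded by $6$, whose last component satisfies, for all $d\ge1$,

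$$y_m(t_d)\ge1\ \text{ if }\sigma_d=1,\qquad |y_m(t_d)|\le1/4\ \text{ if }\sigma_d=0. \tag{2.4}$$

Only the initial condition depends on $\sigma$. The definition gives at once:

**Fact I:** If a system tosses a coin at the times $t_d$, then $N(t_d,1/2,6)\ge2^d$.

**Theorem 2:** *Let $m\ge1$. Either let $r$ be a positive integer and $\gamma\equiv1$, or let $r=\infty$ and let $\gamma:[1,+\infty)\to[1,+\infty)$ be any non-decreasing unbounded function. Then there exist constants $c,C>0$ and a system (2.1) with $n=2$, with $f$ polynomial and with $g_1,\dots,g_m$ of class $C^r$, such that:*

*(a) for all sufficiently large $T$,*

$$\ln N(T,1/2,6)\ge\frac{c}{\gamma(T)}\,T^{m/(m+1)}(\ln T)^{1/(m+1)}; \tag{2.5}$$

*(b) the system tosses a coin at times $t_d\le C\gamma(d)\,d^{1+1/m}$.*

Here $q=m+1$, so for finite $r$ the bounds (2.3) and (2.5) agree up to a constant. For instance, a polynomial planar system followed by one scalar equation can produce $\exp(c\sqrt{T\ln T})$ distinguishable solutions. No $C^1$ system of that form produces more than $\exp(K\sqrt{T\ln T})$.

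The idea behind Theorem 2 is the following. The initial phase of the driver stores $\sigma$ in its decimal digits. A function with bounded derivatives can read $\ell$ digits only if its amplitude is exponentially small in $\ell$, and amplifying the result takes time of order $\ell$. The state $y_1$ reads a word of length $B^m$ in $B$ pieces. While it holds one piece, $y_2$ reads that piece in $B$ smaller pieces, and so on. Each state spends total time of order $B^{m+1}$ on amplification, and $B^m$ digits are displayed.

We now compare with the literature. Zero entropy for (2.1) on compact invariant sets follows from three classical results: Bowen's inequality for extensions (Theorem 17 in [2]), the vanishing of entropy for surface flows [16], and its vanishing for sequences of monotone interval maps [11]. These give $\ln N=o(T)$ with no rate. Step 1 in the proof of Theorem 1 is a quantitative form of Bowen's argument. Bowen's inequality is known to fail for polynomial entropy, while a single monotone interval map has polynomial entropy at most $1$ (see [14] for both facts).

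On the side of examples, Forti, Paganoni and Smítal [6] constructed continuous triangular maps with positive sequence entropy whose periodic points are all fixed. Theorem 2(b) is a smooth, continuous-time relative of this phenomenon, with the optimal exponent for the sampling times. Hauseux and Le Roux [8] constructed planar flows whose time-one maps have infinite polynomial entropy on the sphere, but there the count is polynomial at each fixed accuracy. Intermediate growth is known in other classes of systems (see [5, 9]).

Two tools are borrowed. Storing symbols in digits and scheduling operations by a clock are standard in analog computation [3, 13]. The use of planarity to bound a Vapnik–Chervonenkis dimension, as in Lemma 2, is familiar from the theory of pseudo-disks [1].

## 3. Cascades with a Stable or Periodic Driver

The driver in Theorem 2 spirals towards a circle of equilibria. One might hope that a tamer driver lowers the exponent. At the regularity assumed in [10], it does not.

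**Theorem 3:** *Let $q\ge2$. Each of the following classes contains a system of depth $q$ with $C^1$ right-hand side that tosses a coin at times*

$$t_d\le C\,d^{\,q/(q-1)}\ln^3(d+1): \tag{3.1}$$

*(i) systems (2.1) with $n=1$ whose driver is globally asymptotically stable;*

*(ii) systems (2.1) with $n=2$ whose driver has a limit cycle attracting all its non-zero solutions;*

*(iii) time-periodic cascades (2.2).*

*These systems satisfy $\ln N(T,1/2,6)\ge c\,(T/\ln^3T)^{1-1/q}$ for all large $T$. In cases (i) and (ii), all their omega limit sets are unions of periodic orbits, with equilibria counted as periodic orbits.*

The last statement shows that the exponent in Theorem 1 cannot be lowered even for systems that satisfy a much stronger form of the conclusion of [10].

## 4. Applications to Entropy Dimension and Model Reduction

Following de Carvalho [4], we measure stretched exponential growth by the entropy dimension

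$$\mathcal D=\sup_{R,\varepsilon>0}\ \limsup_{T\to+\infty}\frac{\ln\ln\big(2+N(T,\varepsilon,R)\big)}{\ln T}.$$

Theorems 1–3 and Fact I give the following result directly.

**Corollary 1:** *Fix $q\ge2$ and one of the classes (i), (ii), (iii). Among its $C^1$ systems of depth $q$, the maximum of $\mathcal D$ is $1-1/q$, and the minimum of $\liminf_{d\to\infty}(\ln t_d/\ln d)$ over all coin-tossing times is $q/(q-1)$. The same holds for the class of $C^\infty$ systems (2.1) with $n=2$ and depth $q$.*

The next result shows that each additional scalar equation produces behavior that no cascade of smaller depth can imitate, even roughly and through a nonlinear output map.

**Corollary 2:** *Let $y_m^\sigma$ be the last components of the coin-tossing solutions of a system of depth $q$ given by Theorem 3. Consider another $C^1$ system (2.1) or (2.2), with depth $q'\ge2$ and state $z$, a continuous real function $h$ of $z$, and a number $R>0$. Suppose that for every $\sigma$ the second system has a solution with $|z(t)|\le R$ and $|h(z(t))-y^\sigma_m(t)|\le1/4$ for all $t\ge0$. Then $q'\ge q$.*

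## 5. Proofs

Two lemmas are needed for Theorem 1.

**Lemma 1:** *Let $L\ge1$, $\varepsilon\in(0,1]$, and let $I$ be an interval of length between $1$ and $2T$. A pointwise totally ordered family of $L$-Lipschitz functions $I\to[-R,R]$ can be partitioned into at most $1+32LRT/\varepsilon^2$ classes of diameter at most $\varepsilon$.*

**Proof:** Suppose that $u\le v$ and that $v-u>\varepsilon$ at some point. Then $v-u>\varepsilon/2$ on an interval of length $\varepsilon/(4L)$, so $\int_I(v-u)>\varepsilon^2/(8L)$. It therefore suffices to classify the functions by their integrals, using intervals of length $\varepsilon^2/(8L)$. ◁

The second lemma counts planar orbits as sets, ignoring their time parametrization.

**Lemma 2:** *Let $f$ be a globally Lipschitz vector field on $\mathbb R^2$, and let $R,T>0$ and $\delta\in(0,1/2]$. The solutions $x:[0,T]\to[-R,R]^2$ can be partitioned into at most $\delta^{-C}$ classes, with $C$ depending only on $R$, so that within each class the sets $x([0,T])$ have Hausdorff distance at most $\delta$.*

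**Proof:** Cover $[-R,R]^2$ by $M\le(2R/\delta+2)^2$ closed grid squares of side $\delta$, and classify the solutions by the set of squares they meet. Split the squares, by the parities of row and column, into four families of pairwise disjoint squares.

The Sauer–Shelah lemma [15] states that if a collection of subsets of a set with at most $M$ elements shatters no five elements, then it has at most $\sum_{l\le4}\binom Ml\le(M+1)^4$ members. If we show that no five squares of one family are shattered, there are at most $(M+1)^{16}$ classes, as required.

Suppose that five disjoint squares $Q_1,\dots,Q_5$ are shattered. Then for each pair $\{i,j\}$ some solution meets $Q_i$ and $Q_j$ and misses the other three. Choose times $a<b$, with $b-a$ minimal, at which this solution lies in these two squares in some order. Then $x((a,b))$ misses all five squares.

The arc $x([a,b])$ is simple. Otherwise the solution would have a period at most $b-a$ and would return to $x(a)$ during $(a,b]$. Arcs for different pairs share no interior point, because the orbit through an interior point determines the first square met forward in time and the first square met backward in time.

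Join the center of each square by segments to the arc endpoints on its boundary. This gives a plane graph, and contracting the five stars turns it into $K_5$. That is impossible, since $K_5$ is not planar. ◁

**Proof of Theorem 1:** If $n=1$, regard $(x,y_1)$ as a planar driver. The depth is unchanged, so in (2.1) we may assume $n=2$.

Take a smooth function on $\mathbb R$ that equals $1$ on $[-R,R]$ and vanishes outside $[-R-1,R+1]$. Multiply each right-hand side by the product of its values at the state variables on which that right-hand side may depend. This preserves the cascade structure and the solutions being counted. The cube of radius $R+1$ is now invariant in both time directions, and the vector field is bounded by $L$ and $L$-Lipschitz in the state for some $L\ge1$. From now on all solutions lie in this cube.

For $\nu\ge\ln T$, let $H_l(\nu)$ be the logarithm of the least number of classes of diameter at most $e^{-\nu}$ that partition the solutions on $[0,T]$ of the subsystem of depth $l$. We will prove that

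$$H_l(\nu)\le C\big(\nu+T^{1-1/l}\nu^{1/l}\big). \tag{5.1}$$

Taking $l=q$ and $\nu=\ln(T/\varepsilon)\le2T$ gives (2.3).

For $\nu\ge T$, inequality (5.1) follows from Gronwall's inequality by partitioning the initial states into cubes of side $e^{-\nu-LT}$. So let $\nu\le T$ and $\tau\in[\nu,T]$. Divide $[0,T]$ into at most $2T/\tau$ blocks of length at most $\tau$, starting at the times $j\tau$. Put

$$\epsilon=e^{-\nu},\qquad \delta=e^{-\nu-L\tau-2},\qquad\text{so that}\quad\delta e^{L\tau}\le\epsilon/4 .$$

*Step 1: adding one scalar equation.* We claim that

$$H_{l+1}(\nu)\le H_l(\nu+L\tau+2)+C\nu T/\tau. \tag{5.2}$$

Write the added equation as $\dot y=g(t,X,y)$, where $X$ is the state of the subsystem of depth $l$. Partition the solutions $X$ into classes of diameter at most $\delta$, and fix one class with a representative $\bar X$. Solutions of a scalar equation cannot cross. Hence Lemma 1 partitions the solutions of $\dot\eta=g(t,\bar X(t),\eta)$ on $[0,T]$ into at most $e^{C\nu}$ classes of diameter at most $\epsilon/2$.

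Let $(X,y)$ be a solution with $X$ in the fixed class, and let $\eta_j$ be the solution with $\eta_j(j\tau)=y(j\tau)$. By Gronwall's inequality, $|y-\eta_j|\le\epsilon/4$ on block $j$. Record the class of $\eta_j$ for every $j$. Two solutions with the same record are within distance $\epsilon$, and there are at most $e^{2C\nu T/\tau}$ records. This proves (5.2).

*Step 2: the initial case.* For (2.2), Lemma 1 gives (5.1) with $l=1$. For (2.1), we prove (5.1) with $l=2$, that is, for the state $(x,y_1)$.

Apply Lemma 2, and fix one of its at most $e^{C\tau}$ classes. Choose a representative $\bar x$ and continue it to $[0,2T]$. Lemma 1 partitions the solutions of $\dot\eta=g_1(\bar x(t),\eta)$ on $[0,2T]$ into at most $e^{C\nu}$ classes of diameter at most $\epsilon/4$.

Let $(x,y_1)$ be a solution with $x$ in the fixed class. For each block choose $s_j\in[0,T]$ with $|x(j\tau)-\bar x(s_j)|\le\delta$, and let $\eta_j$ be the solution with $\eta_j(s_j)=y_1(j\tau)$. The system is time-invariant, so Gronwall's inequality gives

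$$\big|(x,y_1)(j\tau+t)-(\bar x,\eta_j)(s_j+t)\big|\le\epsilon/4$$

whenever $j\tau+t$ lies in block $j$.

Record the class of $\eta_j$ and the integer $\lfloor4Ls_j/\epsilon\rfloor$. There are at most $e^{C\nu}$ possibilities per block, and two solutions with the same record are within distance $\epsilon$. Therefore $H_2(\nu)\le C\tau+C\nu T/\tau$. The choice $\tau=\sqrt{T\nu}$ gives (5.1) for $l=2$.

*Step 3: induction.* Assume (5.1) for $l$. Since $\nu+L\tau+2\le(L+3)\tau$ and $\tau\le T$, inequality (5.2) gives

$$H_{l+1}(\nu)\le CT^{1-1/l}\tau^{1/l}+C\nu T/\tau .$$

For $\tau=T^{1/(l+1)}\nu^{l/(l+1)}\in[\nu,T]$, both terms are constant multiples of $T^{l/(l+1)}\nu^{1/(l+1)}$. This is (5.1) for $l+1$. ◁

Both constructions read digits by means of the next lemma.

**Lemma 3:** *For every $\ell\ge1$ and $\phi:\{0,1\}^\ell\to[0,1]$ there is a smooth $\hat\phi:\mathbb R\to[0,1]$, supported in $[-1/4,1/4]$, such that $\hat\phi(\langle\omega\rangle)=\phi(\omega_1\dots\omega_\ell)$ for every word $\omega$ of length at least $\ell$. Moreover, $|\hat\phi^{(r)}|\le C_r10^{r\ell}$ for all $r\ge0$, with $C_r$ depending only on $r$.*

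**Proof:** Set $\hat\phi(w)=\sum_{\omega\in\{0,1\}^\ell}\phi(\omega)\,\zeta\big(10^\ell(w-\langle\omega\rangle)\big)$. The numbers $10^\ell\langle\omega\rangle$ are distinct integers, so the summands have disjoint supports. Digits beyond the $\ell$-th change the argument of $\zeta$ by at most $1/9$. ◁

**Proof of Theorem 2:** Let $p=3m+2$.

*Step 1: the driver.* Write $\rho=x_1^2+x_2^2-1$ and $x=\sqrt{1+\rho}\,(\cos2\pi\theta,\sin2\pi\theta)$. Define

$$f(x)=2\pi\rho(1+\rho)(-x_2,x_1)-\frac{\rho^{p+2}}{2p}\,x. \tag{5.3}$$

Then $\dot\theta=\rho(1+\rho)$ and $\dot\rho=-\rho^{p+2}(1+\rho)/p$. For $\rho>0$, the function $u=\rho^{-p}$ satisfies $\dot u=\dot\theta$, so $s=u-\theta$ is constant along solutions.

The real pairs $(\theta,s)$ with $\theta>1/2$ and $|s|<1/2$ are smooth coordinates on a spiral strip, in which $\rho=(\theta+s)^{-1/p}$. Indeed, $x$ determines $s$ modulo $1$, hence determines $s$, and then $\theta=u-s$.

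To a binary sequence $\sigma$ we assign the solution with

$$s=\langle\sigma\rangle,\qquad\rho(0)=1,\qquad\theta(0)=1-s,\qquad y(0)=0 .$$

The function $u(t)$ does not depend on $\sigma$. For $j\ge1$, define $\bar t_j$ by $u(\bar t_j)=j+1/9$. Since $dt/du\le u^{1/p}$, we have for every $\sigma$

$$\theta(\bar t_j)\in[j,j+1/9],\qquad \bar t_j\le(j+1)^{1+1/p}. \tag{5.4}$$

We call the interval $j\le\theta\le j+1$ *turn* $j$.

*Step 2: the scalar equations and their return maps.* Fix smooth $1$-periodic functions with the following properties on $[0,1]$:

* $\alpha$ and $\beta$ are non-negative, have integral $1$, and are supported in $(2/9,3/9)$ and $(5/9,6/9)$ respectively.
* $P$ takes values in $[0,1]$, vanishes outside $(3/9,8/9)$, and equals $1$ on $[5/9,6/9]$.
* $\Lambda$ takes values in $[0,1]$, is supported in $(3/9,5/9)\cup(6/9,8/9)$, and equals $1$ on the support of $P'$.

Let $\psi(y)=\chi(y-4)-\chi(y+4)$. Then $\psi(4a+z)=a\chi(z)$ for $|z|\le2$ and $a\in\{-1,0,1\}$.

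In Step 3 we choose numbers $a_{k,j}\in\{-1,0,1\}$ and smooth functions $G_{k,j}(s,y)$. They vanish before a certain turn $j_0\ge2$, and $G_{1,j}$ depends on $s$ only. For each $j$, at most one of $G_{1,j},\dots,G_{m,j}$ is non-zero. For $\theta\in[j,j+1]$ in the strip, put

$$F_k=\zeta(s)\big[\alpha(\theta)G_{k,j}(s,y_{k-1})+4a_{k,j}e^{-1/\rho}P'(\theta)\big],$$

and put $F_k=0$ outside the strip. Define

$$g_k=(1+\rho)\Big[\beta(\theta)\psi(y_k)-\Big(\Lambda'(\theta)+\frac{\rho^p}{p}\Lambda(\theta)\Big)y_k+\rho F_k\Big]. \tag{5.5}$$

To remove the singularity of $\theta$ at $x=0$, multiply (5.5) by a smooth function of $x$ that vanishes near $0$ and equals $1$ for $\rho\ge0$. All terms are then smooth, except possibly $F_k$ at $\rho=0$.

Along our solutions, $\xi_k=e^{\Lambda(\theta)/\rho}y_k$ satisfies

$$\frac{d\xi_k}{d\theta}=\alpha(\theta)G_{k,j}(s,\xi_{k-1})+4a_{k,j}P'(\theta)+\beta(\theta)(\theta+s)^{1/p}\psi(\xi_k).$$

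The three terms act on disjoint parts of the turn. First $G_{k,j}$ is added, and if it is non-zero then $\xi_{k-1}$ is constant meanwhile. Next $\xi_k$ is translated by $4a_{k,j}$, follows the flow of $\psi$, and is translated back. The flow of $\psi$ acts for the time

$$\tau_j(s)=\int_0^1\beta(\theta)(j+\theta+s)^{1/p}\,d\theta .$$

Let $\Psi(t,\cdot)$ be the flow of $\dot z=\chi(z)$, and let $Y_{k,j}$ be the value of $y_k$ at $\theta=j$. We obtain

$$Y_{k,j+1}=\Psi\big(a_{k,j}\tau_j(s),\ Y_{k,j}+G_{k,j}(s,Y_{k-1,j})\big), \tag{5.6}$$

provided that $Y_{k,j}$ and the second argument of $\Psi$ lie in $[0,2]$. In that case $|y_k|\le6$ throughout the turn. Since $y$ is constant for $\theta\in[j,j+1/9]$, (5.4) gives $y_k(\bar t_j)=Y_{k,j}$.

Define $\Phi(0)=0$ and $\Phi(w)=\Psi(\ln w,1)$ for $w>0$. Then

$$\Phi(w)=w\ \text{ on }[0,1],\qquad1\le\Phi\le2\ \text{ on }[1,+\infty),\qquad\Psi(t,\Phi(w))=\Phi(e^tw). \tag{5.7}$$

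*Step 3: the schedule.* For $i\ge i_0$ let $b=2^i$, and let *stage* $i$ consist of the turns $j$ with $b^p\le j<(2b)^p$. In this stage $b\le\tau_j(0)\le2b$. Set $j_0=2^{pi_0}$.

Let $\ell=1$ for odd $i$ and $\ell=i$ for even $i$. Let $\lambda=3r+1$ if $r$ is finite, and $\lambda=\min(i,\gamma(i))$ if $r=\infty$. Define

$$B=\big\lfloor b^3(10m\lambda\ell)^{-1/(m+1)}\big\rfloor,\qquad \ell_k=\ell B^{m-k},\qquad\Delta_k=\lambda\ell_{k-1}. \tag{5.8}$$

Take $i_0$ so large that $B\ge10b^2$ in every stage. Then $\Delta_k\ge\ell_{k-1}\ge10b^2$ for $k=1,\dots,m$.

A word $\omega$ of length $\ell_{k-1}$ splits into consecutive pieces $\omega^{[1]},\dots,\omega^{[B]}$ of length $\ell_k$. Fix a bijection $v:\{0,1\}^\ell\to\{0,\dots,2^\ell-1\}$ with $v(1\dots1)=0$, and set

$$\phi_{k,h}(\omega)=\langle\omega^{[h]}\rangle\quad(k<m),\qquad\phi_{m,h}(\omega)=\exp\big(-10b\,v(\omega^{[h]})\big).$$

To each $k=1,\dots,m$ we attach a *target* $D_k$, which prescribes the logarithm of an amplification factor, and a *content* $w_k$. Both are initially zero. We also set $w_0=s$. To *move* $D_k$ means to change it monotonically by $b$ per turn, with a possibly shorter last step. Operations are performed one at a time.

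Procedure $\Pi_k$ makes the following *pass* for each $h=1,\dots,B$:

1. In one turn, add $\hat\phi_{k,h}(w_{k-1})$ to $w_k$.
2. Move $D_k$ from $-\Delta_k$ to $-4b$ if $k<m$, and to $10b^2$ if $k=m$.
3. If $k<m$, run $\Pi_{k+1}$.
4. Move $D_k$ back to $-\Delta_k$.
5. In one turn, subtract $\hat\phi_{k,h}(w_{k-1})$ from $w_k$, which restores $w_k=0$.

Stage $i$ moves each $D_k$ from $0$ to $-\Delta_k$, runs $\Pi_1$, moves each $D_k$ back to $0$, and then waits.

This schedule fits in the stage. Operations 1, 2, 4 and 5 take at most $5\Delta_k/b$ turns per pass, and there are $B^k$ passes with index $k$. Including the first and last moves, the number of turns used is at most

$$\sum_{k=1}^m10B^k\Delta_k/b=10m\lambda\ell B^{m+1}/b\le b^p .$$

The schedule does not depend on $\sigma$. By Lemma 3, the $B^m$ passes with index $m$ treat, in order, the consecutive pieces of length $\ell$ of $\sigma_1\dots\sigma_{\ell_0}$.

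We now realize the schedule. Let $D_{k,j}$ and $w_{k,j}$ be the target and the content at the start of turn $j$, and put

$$E_{k,j}(s)=\sum_{j_0\le l<j}a_{k,l}\tau_l(s).$$

For $j\ge j_0$, choose $a_{k,j}=1$ if $E_{k,j}(0)\le D_{k,j+1}$, and $a_{k,j}=-1$ otherwise. Since $|D_{k,j+1}-D_{k,j}|\le\tau_j(0)\le\tau_{j+1}(0)$, induction gives $|E_{k,j}(0)-D_{k,j}|\le\tau_j(0)$.

Each $\tau_l$ is increasing and $\tau_l(1/2)=\tau_{l+1}(-1/2)$. A telescoping sum therefore gives $|E_{k,j}(s)-E_{k,j}(0)|\le\tau_j(0)$ for $|s|\le1/2$. Hence, in stage $i$,

$$|E_{k,j}(s)-D_{k,j}|\le4b\qquad\text{for }|s|\le1/2. \tag{5.9}$$

If turn $j$ performs operation 1 or 5 in pass $h$ of $\Pi_k$, define, with sign $+$ or $-$ respectively,

$$G_{k,j}(s,y)=\pm e^{E_{k,j}(s)}\,\hat\phi_{k,h}\big(e^{-E_{k-1,j}(s)}y\big). \tag{5.10}$$

For $k=1$, the argument of $\hat\phi_{1,h}$ is $s$ instead. In all other cases let $G_{k,j}=0$. We claim that

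$$Y_{k,j}=\Phi\big(e^{E_{k,j}(s)}w_{k,j}\big). \tag{5.11}$$

This holds at $j_0$, where both sides vanish. Suppose that it holds at the start of turn $j$. If $G_{k,j}\ne0$, then (5.9) gives

$$E_{k,j}\le-\Delta_k+4b\le0,\qquad\text{and}\qquad-8b\le E_{k-1,j}\le0\ \text{ when }k\ge2. \tag{5.12}$$

All contents lie in $[0,1]$, so in that case $\Phi$ acts as the identity in (5.11) for the indices $k$ and $k-1$. Thus in all cases

$$Y_{k,j}+G_{k,j}(s,Y_{k-1,j})=\Phi\big(e^{E_{k,j}(s)}w_{k,j+1}\big)\in[0,2].$$

Now (5.6) and (5.7) give (5.11) for $j+1$. In particular, all our solutions are bounded by $6$.

*Step 4: smoothness.* Fix a finite order $\kappa\le r$. In all but finitely many stages, $\lambda\ge3\kappa+1$. The derivatives of $E_{k,j}$ of orders $1,\dots,\kappa$ are bounded by $C_\kappa j$. For $k\ge2$ we have $|y|\le1$ on the support of (5.10).

By Lemma 3, (5.12) and the chain rule, all derivatives of $G_{k,j}$ of order at most $\kappa$ are bounded in those stages by

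$$C_\kappa j^\kappa\,10^{\kappa\ell_{k-1}}\exp\big(-\lambda\ell_{k-1}+(8\kappa+4)b\big)\le C_\kappa j^\kappa\exp\big((8\kappa+4)b-10b^2\big).$$

Since $j<(2b)^p$, this decays faster than every power of $j$. The same is true of $e^{-1/\rho}P'(\theta)$ and its derivatives. On the other hand, the derivatives of $\theta$ and $s$ with respect to $x$ grow only like powers of $j$.

Therefore $F_k$ and its derivatives in $(x,y)$ of order at most $\kappa$ tend to zero uniformly as $\rho\to0^+$. Since $F_k=0$ for $\rho\le0$, each $g_k$ is of class $C^r$.

*Step 5: counting.* By (5.4) and (5.8), for all turns $j$ of stage $i$,

$$\bar t_j\le(2b)^{3(m+1)},\qquad \ell_0\ge c\,b^{3m}\,\ell^{1/(m+1)}\lambda^{-m/(m+1)}. \tag{5.13}$$

Consider a pass of $\Pi_m$ and an integer $v_0\in[0,2^\ell-1]$. Since $2^\ell\le b$, operation 2 passes through a turn $j$ with $D_{m,j}-10bv_0\in[4b,5b]$. Let $\omega$ be the piece of $\sigma$ treated in this pass. By (5.7), (5.9) and (5.11),

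$$y_m(\bar t_j)\ge1\ \text{ if }v(\omega)=v_0,\qquad0\le y_m(\bar t_j)\le e^{-b}\le1/4\ \text{ if }v(\omega)>v_0. \tag{5.14}$$

Hence two sequences that differ in their first $\ell_0$ digits give solutions at distance at least $3/4$ on $[0,(2b)^{3(m+1)}]$.

For large $T$, take the largest even $i$ with $(2b)^{3(m+1)}\le T$. Then $b^{3(m+1)}\ge cT$, $\ell=i\ge c\ln T$ and $\lambda\le C\gamma(T)$. Since $N(T,1/2,6)\ge2^{\ell_0}$, (5.13) yields (2.5).

For part (b), given $d$, take the first odd stage $i$ with $\ell_0\ge d$. Its $d$-th pass with index $m$ treats the digit $\sigma_d$. Let $t_d$ be the time $\bar t_j$ in (5.14) for this pass and $v_0=0$. These times increase with $d$ and satisfy (2.4).

Except for finitely many $d$, the value of $\ell_0$ in stage $i-2$ is less than $d$. This implies $i-2<d$, so $\lambda\le C\gamma(d)$ in that stage. Applying (5.13) to stage $i-2$ gives $2^{3(m+1)i}\le C\gamma(d)d^{1+1/m}$. Therefore $t_d\le C\gamma(d)d^{1+1/m}$. ◁

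In the next construction the driver no longer supplies the amplification. Instead, each scalar state acts as the clock of the following one.

**Proof of Theorem 3:** Let $\mu=q-1$.

*Step 1: a clock and a conserved quantity.* Let $F$ be the smooth odd function with $F(\rho)=-\rho^2e^{-1/\rho}$ for $\rho>0$. Along positive solutions of $\dot\rho=F(\rho)$, the function $u=e^{1/\rho}$ satisfies $\dot u=1$. We set up the three cases as follows.

* In case (i), the driver is $\dot\rho=F(\rho)$, which is globally asymptotically stable. The first scalar equation is $\dot s=0$.
* In case (ii), use $\rho,\theta$ as in the previous proof and take $\dot x=2\pi(-x_2,x_1)+\tilde F(\rho)x$. Here $\tilde F=F/(2+2\rho)$ for $\rho\ge0$ and $\tilde F=F$ for $\rho<0$. This field is smooth, and the unit circle is a limit cycle attracting all non-zero solutions. For $\rho>0$ we have $\dot\rho=F(\rho)$, and $s=u-\theta$ modulo $1$ is conserved.
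* In case (iii), the first scalar equation is $\dot\rho=F(\rho)$, and $s=u-t$ modulo $1$ is conserved.

In each case we append $\mu$ scalar equations with states $z_1,\dots,z_\mu$, which gives depth $q$. To a sequence $\sigma$ we assign the solution with $s=\langle\sigma\rangle$ and $z_1(0)=\dots=z_\mu(0)=0$. We take $u(0)=2$ in cases (i) and (ii), and $u(0)=2+s$ in case (iii).

*Step 2: the intended solutions.* For $i\ge i_0$, with $i_0$ large, *stage* $i$ is the region $2^i\le u\le2^{i+1}$. In it, set

$$z_0=2^{-i}u\in[1,2],\qquad B=\big\lfloor(2^i/i^3)^{1/(\mu+1)}\big\rfloor,\qquad\ell_k=B^{\mu-k},\qquad\Delta_k=5\ell_{k-1}.$$

For $k<\mu$, let $\delta_k=B^{-\mu-1}$ and $\phi_{k,h}(\omega)=\langle\omega^{[h]}\rangle$ on words of length $\ell_{k-1}$. Let $\delta_\mu=1/B$ and $\phi_{\mu,h}(\omega)=\omega_h$ on words of length $B$. With $c_h=1+(h-\frac12)/B$ and sums over $h=1,\dots,B$, define

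$$\begin{aligned}
A_k(z,w)&=\sum_h\zeta\big(B(z-c_h)\big)\,\hat\phi_{k,h}(w),\\
E_k(z)&=-\Delta_k+(\Delta_k+\ln\delta_k)\sum_h\zeta\big(2B(z-c_h)\big),\\
\Gamma(z)&=3\sum_h\zeta\big(4B(z-c_h)\big).
\end{aligned}$$

Let $J_h$ be the open set where the $h$-th summand of $\Gamma$ is positive. The three kinds of bumps are nested and supported in $(1,2)$, which gives the following properties.

* **(P1)** On $J_h$ we have $e^{E_k}=\delta_k$ and $A_k(z,w)=\hat\phi_{k,h}(w)$.
* **(P2)** Where $E_k'\ne0$, we have $\Gamma=0$.
* **(P3)** Where $\partial_zA_k\ne0$, we have $\Gamma=0$ and $E_k=-\Delta_k$.

Starting from $w_0=s$, define functions of time by $w_k=A_k(z_{k-1},w_{k-1})$ and

$$z_k=\Gamma(z_{k-1})+e^{E_k(z_{k-1})}w_k\quad(1\le k<\mu),\qquad z_\mu=\big(\Gamma(z_{\mu-1})+e^{E_\mu(z_{\mu-1})}\big)w_\mu. \tag{5.15}$$

The functions $z_1,\dots,z_\mu$ take values in $[0,4]$ and vanish near both ends of the stage. The stages therefore fit together.

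*Step 3: the equations.* Put

$$V_k=2^{-i}\prod_{l=0}^{k-1}\Gamma'(z_l),\qquad W_0=s,\qquad W_k=\frac{z_k-\Gamma(z_{k-1})}{\delta_k}\quad(k\ge1).$$

We claim that for $0\le k<\mu$, near any time at which $z_k\in(1,2)$, the function $w_k$ is a constant $\langle\omega\rangle$ with $\omega$ of length at least $\ell_k$, and

$$w_k=W_k,\qquad\dot z_k=V_k. \tag{5.16}$$

This is clear for $k=0$. For $k\ge1$, the inequality $z_k>1$ forces $z_{k-1}\in J_h$ for some $h$. The claim then follows from the case $k-1$, property (P1) and Lemma 3.

Let $S_k\equiv1$ for $k<\mu$, and let $S_\mu(z)=1-\zeta(Bz)$. We show that the functions (5.15) solve the cascade

$$\dot z_k=V_{k-1}\Big[\Gamma'(z_{k-1})S_k(z_k)+E_k'(z_{k-1})\frac{\chi(Bz_k)}{B}+e^{-\Delta_k}\,\partial_zA_k(z_{k-1},W_{k-1})\Big]. \tag{5.17}$$

If $z_{k-1}\notin(1,2)$, both sides vanish. Otherwise differentiate (5.15), using (5.16), and compare the three terms.

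* The first term needs checking only for $k=\mu$. Where $\Gamma'\ne0$, property (P1) gives $w_\mu\in\{0,1\}$ and $z_\mu=(\Gamma+1/B)w_\mu$. Hence $S_\mu(z_\mu)=w_\mu$.
* Where $E_k'\ne0$, property (P2) gives $z_k=e^{E_k}w_k\in[0,1/B]$. Hence $\chi(Bz_k)/B=e^{E_k}w_k$.
* The third term is correct by (P3).

We define the system by (5.17) in each stage, and by $\dot z_k=0$ everywhere else, including $\rho\le0$. In cases (ii) and (iii) we replace $\hat\phi_{1,h}$ by its $1$-periodic extension, so that only $s$ modulo $1$ enters. In case (iii) the system is then $1$-periodic in $t$.

*Step 4: regularity.* The right-hand side of (5.17) is smooth and vanishes for $z_0$ near $1$ and $2$. So only the limit $\rho\to0^+$, that is $i\to\infty$, needs attention. We first take gradients with respect to $(s,z_0,\dots,z_k)$.

The function $V_{k-1}$ is bounded by $C2^{-i}B^{k-1}$, and its gradient by $C2^{-i}B^k$. Since $\Delta_k\ge B$, the first two terms in the bracket are bounded by $C\Delta_k$, and their gradients by $CB\Delta_k$. By Lemma 3, the third term and its gradient are bounded by

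$$CB^{\mu+3}10^{\ell_{k-1}}e^{-5\ell_{k-1}}\le Ce^{-B}.$$

Thus the right-hand side of (5.17) and its gradient are bounded by

$$C2^{-i}B^k\Delta_k\le C2^{-i}B^{\mu+1}\le Ci^{-3},$$

and its derivative in $s$ is bounded by $Ce^{-B}$.

In the original variables, $|dz_0/d\rho|=z_0\ln^2u\le Ci^2$, and the first derivatives of $s$ are bounded by $Ci^22^i$. Therefore the right-hand sides and their first derivatives tend to zero uniformly as $\rho\to0^+$, and the system is of class $C^1$.

In cases (i) and (ii), every omega limit point has $\rho=0$ or $x=0$. There all scalar states of the cascade are constant, so every such point lies on a periodic orbit.

*Step 5: the sampling times.* Given $d$, take the first stage with $B^\mu\ge d$, and write $d=1+\sum_{k=1}^\mu(h_k-1)B^{\mu-k}$ with $h_k\in\{1,\dots,B\}$. Set $\bar z_{\mu-1}=c_{h_\mu}$. For $k=\mu-1,\dots,1$, let $\bar z_{k-1}$ be the smallest point of $J_{h_k}$ at which $\Gamma$ takes the value $\bar z_k\in(1,2)$.

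Within a stage, $\bar z_0$ increases strictly with $d$. Hence the times $t_d=2^i\bar z_0-2$ are increasing.

At time $t_d$ we have $|z_0-\bar z_0|\le2^{-i}\le B^{-\mu-1}$. By (5.15),

$$|z_k-\bar z_k|\le CB|z_{k-1}-\bar z_{k-1}|+B^{-\mu-1}\qquad(1\le k<\mu).$$

So $|z_k-\bar z_k|\le CB^{-2}$ for all $k<\mu$. For large $i_0$ this gives $z_{k-1}\in J_{h_k}$ for $k=1,\dots,\mu$, and $\Gamma(z_{\mu-1})=3$. Property (P1) and Lemma 3 now give $z_\mu(t_d)=(3+1/B)\sigma_d$, so (2.4) holds.

Finally, if $i>i_0$, the minimality of the stage gives $d\ge c(2^i/i^3)^{\mu/(\mu+1)}$. Hence $i\le C\ln(d+1)$ and $t_d\le2^{i+1}\le Cd^{1+1/\mu}\ln^3(d+1)$, which is (3.1). The lower bound on $N$ follows from Fact I. ◁

**Proof of Corollary 2:** If two sequences differ in their first $d$ digits, the corresponding outputs $h(z(t))$ differ by at least $1/4$ at some time $t\le t_d$. The function $h$ is uniformly continuous on $\{|z|\le R\}$, so the states then differ by more than a fixed $\varepsilon\in(0,1]$.

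Let $T_d$ be the right-hand side of (3.1). For large $d$, Theorem 1 gives

$$d\ln2\le KT_d^{1-1/q'}\big(\ln(T_d/\varepsilon)\big)^{1/q'}.$$

Letting $d\to\infty$ yields $1-1/q'\ge1-1/q$. ◁

## 6. Conclusions and Future Work

The cascades of [10] have a periodic orbit in the omega limit set of every bounded solution, yet they can realize every binary sequence. For a planar driver and $m\ge1$ scalar equations of any finite smoothness $r\ge1$, the largest possible order of $\ln N$ at fixed accuracy is exactly $T^{m/(m+1)}(\ln T)^{1/(m+1)}$.

Three questions are not settled here. For the classes of Theorem 3, the upper and lower bounds differ by a power of $\ln T$. The examples in that theorem are only $C^1$, and the optimal exponent for smoother systems in those classes may be smaller. Finally, we do not know whether the factor $\gamma$ in the $C^\infty$ case of Theorem 2 can be removed.
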